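# A One-Step Drift Proof for Online Flow Optimization in Service Chains

Claude

*Autonomous unpublished manuscript*

***Abstract*—Valls, Iosifidis, de Mel and Tassiulas state that a primal-dual algorithm for service chains has $O(\sqrt T)$ expected regret and $O(1/\sqrt T)$ expected average constraint violation. We give a short proof for the iteration analyzed in their appendix, which projects onto a fixed capacity set and measures violation by its positive part. We assume a Slater point, bounded i.i.d. arrivals, and bounded cost estimates whose means are subgradients. The dual variables are bounded by a one-step second-moment computation, with no time windows or exponential moments. The original statement is false as printed. We obtain its constants after two corrections, and justify the changes by counterexamples. For the variant that forbids dummy data, we prove a two-sided $O(1/\sqrt T)$ violation bound and show that the regret bound can fail.**

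## I. Introduction

### A. Background & Motivation

A network that processes data en route must commit resources before it sees the demand or the value of the processing. Valls et al. [1] address this problem with projected gradient steps on a Lagrangian. Their main theorem bounds both the regret and the unserved traffic.

The regret bound is a telescoping argument. The difficult part is the traffic bound, which needs the final dual variable to be $O(1)$ in expectation. The primal variable moves slowly, so a large dual variable may keep growing for many slots. The analyses in [1]–[5] therefore study its drift over a window of many slots. With random arrivals, the argument in [2] then needs a separate exponential-moment theorem to convert this drift into a bound. We show that both steps can be avoided.

### B. Methodology & Contributions

We track the distance from the primal-dual pair $(x_t,y_t)$ to $(s,0)$, where $s$ is the Slater point. Outside a ball of constant radius, only the centered arrival noise can increase this distance. The noise has variance $O(1/T)$ per slot. After $T$ slots, the excess over the radius therefore has second moment $O(1)$.

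Our contributions are the following.

*(i) Short proof:* Two elementary lemmas give the main theorem of [1] in corrected form (Theorem 1). The proof invokes no result on drift, duality or concentration.

*(ii) No dummy data:* The same lemmas bound the full norm of the violation, with a larger constant, when nodes may send only the data they hold (Theorem 2).

*(iii) Need for the corrections:* Three small networks show where the printed statement fails.

**Organization.** Sec. II gives the model, Sec. III the main theorem, and Sec. IV two extensions. The counterexamples are in Sec. V and earlier work is discussed in Sec. VI. The theorems are proved in the Appendix, which does not depend on Sec. V.

## II. System Model

### A. Decision Variables and Constraints

A network with $m$ nodes and $r$ commodities has $N=rm$ queues. A decision lists the amounts routed, processed and sent to an early exit. It belongs to a compact convex capacity set $C\subset\mathbf R^d_+$ with $0\in C$.

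Decision $x$ changes the queues by $Mx$, where $M\in\mathbf R^{N\times d}$ is the matrix $A+B$ of [1]. Theorem 1 holds for any matrix $M$. With mean arrivals $\lambda$, the flow-conserving decisions form the set
$$X:=\{x\in C\mid Mx+\lambda=0\},$$
which we assume is nonempty. Norms are Euclidean unless marked otherwise. The order $\preceq$, the positive part $[\cdot]^+$ and the product $\circ$ are entrywise.

### B. Cost Functions

As in [1], each cost is proportional to the corresponding allocation. The system state in slot $t$ determines a vector $a_t\in\mathbf R^d$ of unit costs, and decision $x$ has total cost $\langle a_t,x\rangle$. Negative entries represent rewards.

## III. Online Resource Allocation

### A. Online Problem

In slot $t$ the controller selects $x_t$. It then observes arrivals $\lambda_t\in\mathbf R^N_+$ and a noisy cost vector $F_t$, and forms an estimate $c_t$ of $a_t$. Let $\mathcal H_t$ be the history of all these quantities, including $a_t$, through slot $t$. The unit costs may depend arbitrarily on the past.

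**Assumption 1.** $\mathbf E[F_t\mid\mathcal H_{t-1},a_t]=a_t\circ x_t$.

**Assumption 2.** *Some $s\in C$ and $\eta>0$ satisfy $Ms+\lambda\preceq-\eta\mathbf 1$.*

**Assumption 3.** *The arrivals are identically distributed with mean $\lambda$ and variance $\nu^2:=\mathbf E\|\lambda_t-\lambda\|^2$, and $\lambda_t$ is independent of $\mathcal H_{t-1}$.*

### B. Optimality Criterion

The regret and the accumulated residual are
$$R_T:=\max_{z\in X}\sum_{t=1}^T\langle a_t,x_t-z\rangle,\qquad Q_T:=\sum_{t=1}^T(Mx_t+\lambda_t).$$
The benchmark $z$ is chosen in hindsight and may be random. We measure violation by
$$\|[Q_T]^+\|=\min_{w\succeq0}\|Q_T+w\|.$$
This is the norm of the residual after slack variables have absorbed any dummy data, as in [1, Appendix and Lemma 5].

### C. Algorithm

**Algorithm 1.** Set $x_1=0$, $y_1=0$ and $\rho=1/\sqrt T$. For $t=1,\dots,T$, let
$$\begin{aligned}x_{t+1}&=\mathcal P_C\big(x_t-\rho(c_t+M^\top y_t)\big),\\ y_{t+1}&=[y_t+\rho(Mx_{t+1}+\lambda_{t+1})]^+,\end{aligned}$$
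where $\mathcal P_C$ is the Euclidean projection onto $C$.

Write $\bar c_t:=\mathbf E[c_t\mid\mathcal H_{t-1},a_t]$. We call the estimates *valid* if $\bar c_t$ is a subgradient of the cost on $C$ at $x_t$, that is,
$$\langle a_t,x_t-z\rangle\le\langle\bar c_t,x_t-z\rangle\qquad\text{for all }z\in C.\tag{1}$$
Unbiased estimates are valid. The sampling rule of [1] is the case $\ell=0$ of the following rule.

**Proposition 1.** *Fix $\ell\in\mathbf R^d$. Let $c_{t,j}=F_{t,j}/x_{t,j}$ if $x_{t,j}>0$, and $c_{t,j}=\ell_j$ otherwise. Under Assumption 1, these estimates are valid provided $\ell_j\le a_{t,j}$ whenever $x_{t,j}=0$.*

Thus $\ell=0$ works for nonnegative costs, and any lower bound on the unit costs works in general.

**Theorem 1.** *Let Assumptions 2 and 3 hold, and let $D$ be the diameter of $C$. Suppose that, almost surely, $\|c_t\|\le G$ and $\|Mu+\lambda_t\|\le\sigma$ for all $u\in C$ and all $t$. Then Algorithm 1 satisfies the following.*

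*(i) If the estimates are valid,*
$$\mathbf E[R_T]\le\frac{(G+D)^2+\sigma^2}{2}\sqrt T\le\Big(G^2+D^2+\frac{\sigma^2}{2}\Big)\sqrt T.$$

*(ii) Whether or not they are valid,*
$$\mathbf E\Big\|\frac1T[Q_T]^+\Big\|\le\frac{\min\{\gamma(b_0),\Gamma\}}{\sqrt T},$$
*where*
$$\gamma(b):=\sqrt{D^2+b^2/\eta^2+2\rho b}+\nu+\rho\sigma,\qquad b_0:=GD+\rho\sigma^2/2,$$
$$\Gamma:=\sqrt{(K/\eta)^2+2K},\qquad K:=\sigma^2+2GD+D^2/2.$$

Our argument produces the constant $\gamma(b_0)$, which tends to $D\sqrt{1+G^2/\eta^2}+\nu$ as $T\to\infty$. The constant $\Gamma$ is the corrected constant of [1].

### D. Relation to the Printed Statement

Theorem 1 of [1] differs from ours in four ways. None of the printed versions can be kept.

1. Its regret bound has $G$ in place of $G^2$, although [1, Lemma 3] has $G^2$ (Example 1).
2. It treats the sampling rule with $\ell=0$ as always valid. This fails when an idle coordinate carries a reward (Example 1).
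3. Its $\Gamma$ has $rm\eta$ in place of $\eta$. The extra factor comes from a norm comparison used in the wrong direction in [1, Lemma 6] (Example 2).
4. Its pseudocode projects onto a backlog-dependent set, and its claim (ii) uses $\|Q_T\|$. Its proof uses $C$ and $\|[Q_T]^+\|$, as we do. Neither projection gives both printed claims (Example 3).

The pseudocode of [1] also uses an older multiplier than its proof does. The next section treats this delay and the backlog-dependent projection.

## IV. Extensions & Discussion

*1) Delayed multipliers:* Suppose the primal step uses $y_{t-1}$ in place of $y_t$, with $y_0=0$. The right side of Lemma 1 in the Appendix then gains the term
$$2\rho\langle y_{t-1}-y_t,M(z-x_{t+1})\rangle\le2\rho\cdot\rho\sigma\cdot2\sigma=4\rho^2\sigma^2 .$$
Nothing else changes, so both theorems hold with $\sigma$ replaced by $\sqrt5\,\sigma$.

*2) No dummy data:* To keep the backlog nonnegative, compute $x_{t+1}$ by projecting onto
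$$C_{t+1}:=\{u\in C\mid Mu+Q_t\succeq0\}.$$
These are the sets of [1], indexed so that the backlog includes the latest slot.

**Theorem 2.** *Add two conditions to the hypotheses of Theorem 1: $0\preceq u\preceq x\in C$ implies $u\in C$; and each column of $M$ has at most one negative entry, equal to $-1$. Then Algorithm 1 with projection onto $C_{t+1}$ satisfies*
$$\mathbf E\Big\|\frac1TQ_T\Big\|\le\frac{\gamma(b_1)}{\sqrt T},\qquad b_1:=b_0+D\sigma+\|s\|_1^2/4 .$$
*If the arrivals are deterministic and the estimates are valid, the regret bound (i) also holds.*

Service chains meet both added conditions, because reducing a flow respects the capacities and each variable draws from at most one queue.

## V. Counterexamples

In each network, variables that play no part are omitted and costs are observed without noise.

**Example 1 (idle rewards and the power of $G$).** Take one queue with a server and a loop: $M=(-1,0)$, $C=[0,1]^2$ and $\lambda_t=0$. Then $\sigma=\eta=1$, $D^2=2$ and $X=\{0\}\times[0,1]$.

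If $a_t=(0,-1)$, the sampling rule with $\ell=0$ gives $x_t=0$ for all $t$. Hence $R_T=T$.

Now use exact estimates $c_t=a_t=(0,4(-1)^t)$, with $T\ge16$ even. The second coordinate alternates between $0$ and $4\rho$, while every fixed decision has total cost zero. Hence $R_T=8\sqrt T$, whereas $G+D^2+\sigma^2/2=6.5$. Both calculations hold for either projection, with or without delay.

**Key message:** The regret bound needs valid estimates and the term $G^2$.

**Example 2 (the factor $rm$).** Take $N=400$ separate queues: $M=-I$, $C=[0,2]^N$, $\lambda_t=\mathbf 1$ and $a_t=2\sqrt T\,\mathbf 1$. Use exact estimates or the sampling rule with $\ell=0$. Then
$$\eta=1,\quad\sigma^2=N,\quad D=2\sqrt N,\quad G=2\sqrt{NT},\quad K=N(3+8\sqrt T).$$

For $t\le T$ we have $\rho y_t\preceq\mathbf 1$. So a coordinate at $0$ moves to at most $1$, and a coordinate in $(0,1]$ returns to $0$. This holds for either projection, with or without delay. Each queue therefore receives at most $T/2$ units of service, and $\|[Q_T]^+\|/T\ge\sqrt N/2=10$. The printed bound is $\sqrt{(K/N)^2+2K}/\sqrt T$, which tends to $8$.

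**Key message:** The factor $rm$ must be removed from $\Gamma$.

**Example 3 (the projection).** Take one queue with two servers: $x=(u,v)$, $M=(-1,-1)$, $C=[0,2]^2$ and $c_t=a_t=(-2,-1)$. Let $\lambda_t=0$ with probability $p=T^{-4/5}$, and $\lambda_t=1$ otherwise. We may take $G=\sqrt5$, $D=\sqrt8$, $\sigma=4$ and $\eta=3$ for every $T$.

With projection onto $C$, the decision reaches $(2,2)$ within $\lceil\sqrt T\rceil$ steps and stays there. Thus $\mathbf E|Q_T|/T\to3$, and the two-sided bound fails.

With projection onto $C_{t+1}$, we have $Q_t\ge\lambda_t$ and $y_t\le\rho Q_t$ (Appendix C). Total service is at most total arrivals, and the benchmark costs $-2\lambda T$. Therefore $\mathbf E[R_T]\ge\mathbf E\sum_{t\le T}v_t$.

Call slot $t$ a *restart* if $x_t=0$ and $Q_t=1$. Call it *tight* if $u_t+v_t=Q_{t-1}$. In a slot that is not tight, the projection agrees with $\mathcal P_C$. For large $T$, follow a restart at $t$ through a run of unit arrivals.

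- For $k\le\sqrt T/5$, the $k$-th step uses a multiplier of at most $1$ and gives $u_{t+k}+v_{t+k}\le5\rho k\le1$. The projection has no effect, so $v_{t+k}\ge\rho k$. These slots add $\Omega(\sqrt T)$ to $\sum_t v_t$.
- A tight slot occurs within $3\sqrt T$ steps. Otherwise $u+v\ge2$ after $\lceil\sqrt T\rceil$ steps. The backlog is then at most $\lceil\sqrt T\rceil+1$ and falls by at least $1$ per slot, contradicting $Q\ge1$.
- A tight slot $\tau$ has $u_\tau+v_\tau\ge1$ and $Q_\tau=\lambda_\tau$. If $\lambda_\tau=1$, the next slot is also tight, since a step projected onto $C$ cannot decrease $u+v$. If $\lambda_\tau=0$ and $\lambda_{\tau+1}=1$, the next slot is a restart.

With probability tending to one, there are at least $T^{1/5}/2$ zero arrivals, all more than $4\sqrt T$ slots from each other and from both ends of the horizon. The count follows from Chebyshev's inequality. The spacing fails with probability $O(T^{3/2}p^2+\sqrt T\,p)=o(1)$. On this event every zero arrival causes a restart, so $\mathbf E[R_T]=\Omega(T^{7/10})$.

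**Key message:** Projection onto $C$ can lose the two-sided bound. With random arrivals, projection onto $C_{t+1}$ can lose the regret bound.

## VI. Related Work

**Multi-step drift.** The closest analysis is that of Yu, Neely and Wei [2]. They establish negative drift over $\lceil\sqrt T\rceil$ slots (their Lemma 7) and apply a general drift theorem (their Lemma 5). Wei, Yu and Neely [5] follow this route under weaker regularity assumptions. Neely and Yu [3, Theorem 2] and Valls et al. [4] use deterministic window arguments, which require a point that is strictly feasible in every slot.

Our Lemma 1 is the usual drift-plus-penalty inequality; compare [3, Lemmas 4 and 5]. The simplification is Lemma 2, which replaces both the window estimate and the drift theorem. The cited works allow more general constraints, and [2] also gives tail bounds. We do not address those extensions.

**Other algorithms.** Yu, Lee and Lee [6] remove the Slater condition using an exponential potential and a regularized dual update. Their cumulative violation bound is $O(\sqrt T\log T)$ and concerns a different iteration.

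**Borrowed techniques.** The joint primal-dual distance is a standard potential for saddle-point iterations. The case split on the size of the multiplier follows the deterministic argument of Nedić and Ozdaglar [7]. Passing from a squared norm to a norm by concavity is common in queueing analysis [8], and squaring a reflected recursion goes back to Kingman [9]. Bounding the accumulated gradient noise to handle a random comparator is standard in stochastic approximation; compare [10]. Our contribution is to apply these devices to the joint distance from $(s,0)$, truncated at a fixed radius.

## VII. Conclusions

Once the primal distance to the Slater point is part of the potential, the dual variables can be controlled one slot at a time. Since $T\rho^2=1$, a second moment suffices up to the horizon. This proves the corrected theorem of [1]. Letting the reference point depend on the multiplier extends the violation bound to networks without dummy data.

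## Appendix

Write $V_t(z):=\|x_t-z\|^2+\|y_t\|^2$. Both $y_t$ and $x_{t+1}$ are determined by $\mathcal H_t$.

### A. Preliminaries

**Lemma 1 (One step).** *For every $z$ in the set onto which $x_{t+1}$ is projected,*
$$V_{t+1}(z)\le V_t(z)+2\rho\langle c_t,z-x_{t+1}\rangle-\|x_{t+1}-x_t\|^2+2\rho\langle y_t,Mz+\lambda_{t+1}\rangle+\rho^2\sigma^2 .$$

*Proof:* The projection satisfies $\langle x_t-\rho(c_t+M^\top y_t)-x_{t+1},\,z-x_{t+1}\rangle\le0$. Equivalently,
$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2-\|x_{t+1}-x_t\|^2+2\rho\langle c_t+M^\top y_t,z-x_{t+1}\rangle .$$
Taking a positive part does not increase the norm, so
$$\|y_{t+1}\|^2\le\|y_t\|^2+2\rho\langle y_t,Mx_{t+1}+\lambda_{t+1}\rangle+\rho^2\sigma^2 .$$
Add the two inequalities. ∎

**Lemma 2 (Excess over a fixed radius).** *Let $b>0$. Suppose $V_t$ is determined by $\mathcal H_t$ and satisfies $\|y_t\|^2\le V_t\le\|y_t\|^2+D^2$ and*
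$$V_{t+1}\le V_t+2\rho(b-\eta\|y_t\|)+2\rho\langle y_t,\lambda_{t+1}-\lambda\rangle .\tag{2}$$
*Then $\mathbf E\|y_T\|\le L+\nu$, where $L:=\sqrt{D^2+b^2/\eta^2+2\rho b}$.*

*Proof:* Put
$$W_t:=\max\{\sqrt{V_t},L\},\qquad\xi_t:=\rho\langle y_t,\lambda_{t+1}-\lambda\rangle/W_t .$$
Assumption 3 and $\|y_t\|\le W_t$ give $\mathbf E[\xi_t\mid\mathcal H_t]=0$ and $\mathbf E[\xi_t^2]\le\rho^2\nu^2$.

The quantity $V_t+2\rho(b-\eta\|y_t\|)$ is at most $V_t$ if $\|y_t\|\ge b/\eta$, and at most $L^2$ otherwise. So (2) gives $V_{t+1}\le W_t^2+2W_t\xi_t$. By the arithmetic-geometric mean inequality,
$$\sqrt{V_{t+1}}\le\frac{V_{t+1}+W_t^2}{2W_t}\le W_t+\xi_t .$$
Hence $0\le W_{t+1}-L\le[W_t-L+\xi_t]^+$. Square and take expectations. The cross term vanishes, leaving
$$\mathbf E[(W_{t+1}-L)^2]\le\mathbf E[(W_t-L)^2]+\rho^2\nu^2 .$$
Since $y_1=0$, we have $W_1=L$. As $T\rho^2=1$, it follows that $\mathbf E[(W_T-L)^2]\le\nu^2$. Thus $\mathbf E\|y_T\|\le\mathbf E[W_T]\le L+\nu$. ∎

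### B. Proofs of Proposition 1 and Theorem 1

**Proposition 1.** By Assumption 1, $\bar c_{t,j}=a_{t,j}$ whenever $x_{t,j}>0$. Hence, for $z\in C$,
$$\langle\bar c_t-a_t,x_t-z\rangle=\sum_{j:\,x_{t,j}=0}(a_{t,j}-\ell_j)z_j\ge0 .\qquad∎$$

**Proof outline.** Claim (i) is Lemma 1 at the benchmark. Claim (ii) is Lemma 1 at the Slater point, followed by Lemma 2.

**Claim (i).** Let $z\in X$ attain $R_T$, so that $Mz=-\lambda$. Lemma 1 and the inequality $2\rho\langle c_t,x_t-x_{t+1}\rangle-\|x_{t+1}-x_t\|^2\le\rho^2G^2$ give
$$2\rho\langle c_t,x_t-z\rangle\le V_t(z)-V_{t+1}(z)+\rho^2(G^2+\sigma^2)+2\rho\langle y_t,\lambda_{t+1}-\lambda\rangle .$$
Let $e_t:=\bar c_t-c_t$. Sum over $t$, and use (1), $V_1(z)\le D^2$ and $\|z\|\le D$:
$$R_T\le\frac{D^2+G^2+\sigma^2}{2}\sqrt T+\sum_{t=1}^T\big(\langle y_t,\lambda_{t+1}-\lambda\rangle+\langle e_t,x_t\rangle\big)+D\Big\|\sum_{t=1}^Te_t\Big\| .$$
The middle sum has mean zero. The $e_t$ are martingale differences with $\mathbf E\|e_t\|^2\le G^2$, so the last term has mean at most $DG\sqrt T$. This proves (i).

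**Claim (ii).** Take $z=s$ in Lemma 1. We have $\langle c_t,s-x_{t+1}\rangle\le GD$. Since $y_t\succeq0$, we also have
$$\langle y_t,Ms+\lambda\rangle\le-\eta\|y_t\|_1\le-\eta\|y_t\| .$$
So $V_t(s)$ satisfies (2) with $b=b_0$.

Summing $y_{t+1}\succeq y_t+\rho(Mx_{t+1}+\lambda_{t+1})$ over $t<T$ gives $\rho Q_T\preceq y_T+\rho\lambda_1$. Also $\|\lambda_1\|\le\sigma$, because $0\in C$. Lemma 2 now yields
$$\rho\,\mathbf E\|[Q_T]^+\|\le\mathbf E\|y_T\|+\rho\sigma\le\gamma(b_0).\tag{3}$$
This is (ii) with the constant $\gamma(b_0)$.

**Comparison with $\Gamma$.** Only arithmetic remains. We have $\nu^2+\eta^2\le\mathbf E\|Ms+\lambda_t\|^2\le\sigma^2$. In particular $\eta\le\sigma$, so
$$\Gamma^2\ge(\sigma^2+2GD)^2/\eta^2+2\sigma^2+4GD+2D^2\ge3\sigma^2 .$$
If $T\le3$, then $\|Q_T\|/T\le\sigma\le\Gamma/\sqrt T$. If $T\ge4$, then $\rho\le1/2$ and $b_0\le GD+\sigma^2/4$, and
$$\gamma(b_0)^2\le2L^2+4\nu^2+4\rho^2\sigma^2\le2D^2+2b_0^2/\eta^2+2b_0+5\sigma^2-4\eta^2 .$$
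Subtract, and discard the nonnegative terms containing $GD$. This leaves
$$\Gamma^2-\gamma(b_0)^2\ge\tfrac78(\sigma^2/\eta-2\eta)^2+\tfrac12\eta^2>0 .\qquad∎$$

### C. Proof of Theorem 2

By induction, $Q_t\succeq\lambda_t\succeq0$. So $0\in C_{t+1}$ and the iteration is well defined. A second induction gives $y_t\preceq\rho Q_t\preceq Q_t$.

The Slater point need not lie in $C_{t+1}$, so we reduce its outflows. Let $o_i:=\sum_{j:\,M_{ij}=-1}s_j$ be its outflow from queue $i$. For $y\succeq0$, define $s(y)$ by multiplying the entries of $s$ that leave queue $i$ by $\min\{1,y_i/o_i\}$, for each $i$ with $o_i>0$. This point has three properties.

1. It lies in $C$, and its outflow from queue $i$ is $\min\{o_i,y_i\}$. Since $y_t\preceq Q_t$, we get $s(y_t)\in C_{t+1}$.
2. Its inflows are no larger than those of $s$. Hence
$$\langle y,Ms(y)-Ms\rangle\le\sum_iy_i[o_i-y_i]^+\le\sum_io_i^2/4\le\|s\|_1^2/4 .$$
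3. The map $y\mapsto s(y)$ is 1-Lipschitz. Indeed, the blocks of entries leaving different queues are disjoint, and block $i$ is $\min\{o_i,y_i\}$ times a fixed vector of norm at most one. Since $\|y_{t+1}-y_t\|\le\rho\sigma$,
$$\|x_{t+1}-s(y_{t+1})\|^2\le\|x_{t+1}-s(y_t)\|^2+2\rho D\sigma .$$

Apply Lemma 1 with $z=s(y_t)$ and argue as in Claim (ii). Properties 2 and 3 show that $V_t:=V_t(s(y_t))$ satisfies (2) with $b=b_1$. So (3) holds with $b_1$ in place of $b_0$. Since $Q_T=[Q_T]^+$, this is the stated bound.

Finally, if $\lambda_t=\lambda$ for all $t$, every $z\in X$ satisfies $Mz+Q_t=Q_t-\lambda\succeq0$. Thus $X\subseteq C_{t+1}$, and the proof of Claim (i) applies unchanged. ∎

## References

[1] V. Valls, G. Iosifidis, G. de Mel, and L. Tassiulas, "Online network flow optimization for multi-grade service chains," in *Proc. of IEEE INFOCOM*, 2020.

[2] H. Yu, M. J. Neely, and X. Wei, "Online convex optimization with stochastic constraints," in *Proc. of NIPS*, 2017. Lemma numbers refer to arXiv:1708.03741.

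[3] M. J. Neely and H. Yu, "Online convex optimization with time-varying constraints," arXiv:1702.04783, 2017.

[4] V. Valls, G. Iosifidis, D. J. Leith, and L. Tassiulas, "Online convex optimization with perturbed constraints," arXiv:1906.00049, 2019.

[5] X. Wei, H. Yu, and M. J. Neely, "Online primal-dual mirror descent under stochastic constraints," arXiv:1908.00305, 2019.

[6] K. Yu, J. Lee, and D. Lee, "Constrained online convex optimization without Slater's condition," arXiv:2606.31480, 2026.

[7] A. Nedić and A. Ozdaglar, "Approximate primal solutions and rate analysis for dual subgradient methods," *SIAM Journal on Optimization*, vol. 19, no. 4, 2009.

[8] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Systems*, vol. 72, 2012.

[9] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

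[10] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM Journal on Optimization*, vol. 19, no. 4, 2009.
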